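# A short proof of the error bounds for the convex loss Lasso with known or estimated scale

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hannay and Deléamont proved prediction and estimation error bounds for the Lasso with a convex loss, both for a known scale and for a scale estimated jointly with the coefficients. We give a short, self-contained proof of both theorems, including the bound on the scale error. Minimizing over the scale first leaves a convex loss in the coefficients alone, and a lower bound on its slope along rays then suffices. Our bounds hold on the original events, have smaller constants and contain no remainder terms. The hypothesis involving the unknown estimation error is removed.

**MSC 2010 subject classifications:** Primary 62F35; secondary 62J07.

**Keywords and phrases:** Robust Lasso, concomitant scale, profile loss, compatibility condition.

## 1. Introduction

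The Lasso [11] is a standard estimator for sparse linear models, but its quadratic loss makes it sensitive to outlying responses. A common remedy is to use another convex loss $\rho$, such as that of Huber [6]. The residuals must then be standardized by a scale, which usually has to be estimated as well.

Hannay and Deléamont [4] quantified the effect of this change. With $\psi=\rho'$, their bounds depend on the loss asymptotically only through Huber's ratio $\mathbb E[\psi(\epsilon)^2]/\mathbb E[\psi'(\epsilon)]^2$. Their main results are Theorem 3.2, for a known scale, and Theorem 4.1, for an estimated scale. The proofs take about fourteen pages.

In this paper we derive both results from three short lemmas. The first turns a lower bound on the slope of a convex loss into error bounds, and it settles the case of known scale almost at once. The second locates the best scale for a given coefficient vector. The third bounds the slope of the loss after this scale has been substituted. No result of [4] is used.

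Section 2 reviews earlier work and explains the simplification. Sections 3 and 4 treat known and estimated scale, and Section 5 concludes. The proofs are in Appendices A and B.

## 2. Literature review and motivation

We work in the model $Y=X\beta^0+\sigma\epsilon$, with a fixed $n\times p$ design $X$ and $\sigma>0$. The dimension $p$ may exceed $n$.

### 2.1. Convex losses with known scale

Van de Geer [12] used convexity to replace the estimator by a nearby point on the segment joining it to the target; see also [2]. Huang and Zhang [5] and Fan, Liu, Sun and Zhang [3] combine localization with first-order optimality, through the symmetrized Bregman divergence. The Huber loss is analysed along these lines in [9]. Our Lemma 3.1 is a version of this known argument.

### 2.2. Estimation of the scale

The jointly convex criterion used below is due to Huber [7, Chapter 7]. For the quadratic loss, minimizing it over the scale gives the square-root Lasso [1]. Sun and Zhang [10] instead minimize over the coefficients first, and locate the scale by the sign of a derivative. We borrow the first idea and the sign argument from the second.

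Loh [8] and van de Geer, Sardy and van Cutsem [13] also treat non-quadratic losses with unknown scale, but for different estimators. We know of no proof of Theorem 4.1 of [4] other than the original one.

### 2.3. Where the existing proof can be shortened

The argument of [4] compares values of the criterion through a second-order expansion in coefficients and scale together. It smooths the loss to justify that expansion, estimates the resulting terms in nine technical lemmas, and follows the best scale along a segment by a continuity argument.

We keep the events of [4] and its idea of expanding the scale equation, and make three changes.

* We eliminate the scale before localizing. Only the coefficients then have to be localized, and the joint expansion disappears.
* We compare slopes instead of values. This doubles the available curvature, so crude estimates are enough.
* We write increments of $\psi$ as integrals of $\psi'$, which requires no smoothing.

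## 3. Error bounds with known scale

### 3.1. Set-up

The errors $\epsilon_i$ are independent copies of a symmetric variable $\epsilon$. The function $\psi=\rho'$ is continuous, odd and nondecreasing. Let $X_i$ be the rows of $X$, and put $\hat\Sigma=X^TX/n$ and $\|u\|_{\hat\Sigma}^2=u^T\hat\Sigma u$. As in [4], $\hat\Sigma_{jj}=1$ and $|X_{ij}|\le K$. The norm $\|\cdot\|_\infty$ is the largest absolute entry, and penalty parameters are positive.

Let $S_0\neq\emptyset$ be the support of $\beta^0$ and $s_0=|S_0|$. Throughout we assume the *compatibility condition*: with $s=s_0/\phi_0^2$,

$$\|u_{S_0}\|_1^2\le s\|u\|_{\hat\Sigma}^2\quad\text{for all }u\in\mathcal C:=\{u:\|u\|_1\le4\|u_{S_0}\|_1\}.$$

Whenever a vector $u$ is under consideration, we abbreviate

$$z_i=X_iu,\qquad q=\|u\|_{\hat\Sigma},\qquad \ell=\|u\|_1 .$$

Then $|z_i|\le K\ell$. The normalization of the columns gives $q\le\ell$, $K\ge1$ and $s\ge1$. (If $\beta^0=0$, our proofs apply with $s=1$ and give $\hat\beta\in\mathcal C=\{0\}$.)

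**Assumption 3.1.** There is a finite set $\Theta$ such that, on each component of $\mathbb R\setminus\Theta$, the derivative $\psi'$ exists, is uniformly continuous and satisfies $0\le\psi'\le1$. Moreover, $\mathbb P[\epsilon\in\Theta]=0$ and $\kappa:=\mathbb E[\psi'(\epsilon)]>0$.

We set $\psi'=1$ on $\Theta$, which changes no integral or expectation.

### 3.2. Basic bound

For a convex function $L:\mathbb R^p\to\mathbb R$, define its slope along the ray through $u$ by

$$\dot L(u)=\lim_{\xi\uparrow1}\frac{L(u)-L(\xi u)}{1-\xi}.$$

**Lemma 3.1.** *Let $\mu,\kappa>0$, let $b$ be supported on $S_0$, and let $\hat u$ minimize $L(u)+\mu\|b+u\|_1$. Put $R=2\mu s/\kappa$ and suppose that*

$$\dot L(u)\ge\tfrac32\kappa q^2\,1_{u\in\mathcal C}-\tfrac12\mu\ell\qquad\text{whenever }\ell\le R.\tag{3.1}$$

*Then $\|\hat u\|_{\hat\Sigma}^2\le\mu^2s/\kappa^2$ and $\|\hat u\|_1\le\frac43\mu s/\kappa$.*

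### 3.3. Error bounds for the convex loss Lasso

Let

$$\hat\beta\in\arg\min_\beta\ \frac2n\sum_{i=1}^n\rho\Big(\frac{Y_i-X_i\beta}{\sigma}\Big)+\lambda\|\beta\|_1 .$$

Put $w_i=-\psi'(\epsilon_i)$ if $\operatorname{dist}(\epsilon_i,\Theta)\le\alpha$, and $w_i=\psi'(\epsilon_i)$ otherwise. With $\bar w=\mathbb E[w_i]$, the events of [4] are

$$\mathcal J_0=\Big\{\Big\|\frac2n\sum_i\psi(\epsilon_i)X_i\Big\|_\infty\le\lambda_0\sigma\Big\},\qquad
\mathcal I=\Big\{\Big\|\hat\Sigma-\frac1{n\bar w}\sum_iw_iX_i^TX_i\Big\|_\infty\le\tilde\lambda\Big\}.$$

We use $\mathcal I$ only through the following immediate consequence, valid when $\bar w>0$:

$$\frac1n\sum_iw_iz_i^2\ge\bar w\,(q^2-\tilde\lambda\ell^2).\tag{3.2}$$

**Theorem 3.1.** *Under Assumption 3.1 there is $\alpha^0>0$, depending only on $\psi$, $\Theta$ and the law of $\epsilon$, with the following property. If $2K\lambda\sigma s/\kappa\le\alpha\le\alpha^0$, $\tilde\lambda s\le1/160$ and $2\lambda_0\le\lambda$, then on $\mathcal J_0\cap\mathcal I$,*

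$$\|\hat\beta-\beta^0\|_{\hat\Sigma}^2\le\frac{\lambda^2\sigma^4s}{\kappa^2},\qquad\|\hat\beta-\beta^0\|_1\le\frac43\frac{\lambda\sigma^2s}{\kappa}.$$

*In particular,*

$$\frac\kappa{\sigma^2}\|\hat\beta-\beta^0\|_{\hat\Sigma}^2+\lambda\|\hat\beta-\beta^0\|_1\le\frac73\frac{\lambda^2\sigma^2s}{\kappa}.\tag{3.3}$$

This contains Theorem 3.2 of [4]. That theorem requires $\alpha\ge12K\lambda\sigma s/\kappa$, has $4$ in place of $7/3$, and reduces both coefficients on the left of (3.3) by nonnegative remainders.

### 3.4. Recovering Huber's ratio

Let $r^2=(x^2+2\log p)/n$ and $V=\mathbb E[\psi(\epsilon)^2]/\kappa^2$. The tuning proposed in [4] is $\lambda=2\lambda_0=4r\sqrt{\mathbb E[\psi(\epsilon)^2]}/\sigma$. With this choice, the bounds of Theorem 3.1 become

$$\|\hat\beta-\beta^0\|_{\hat\Sigma}^2\le16\,\sigma^2r^2Vs,\qquad\|\hat\beta-\beta^0\|_1\le\tfrac{16}3\,\sigma r\sqrt V\,s .$$

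These imply the two bounds displayed at the end of [4, Section 3.5].

## 4. Error bounds with estimated scale

### 4.1. Estimator and events

We now consider

$$(\hat\beta,\hat\sigma_a)\in\arg\min_{\beta,\ t>0}\ \frac{2t}n\sum_{i=1}^n\Big(\rho\Big(\frac{Y_i-X_i\beta}{t}\Big)+a\Big)+\lambda_*\|\beta\|_1 .$$

Let $\chi_0(x)=x\psi(x)-\rho(x)$, and let $\sigma_a>0$ solve $\mathbb E[\chi_0(\sigma\epsilon/\sigma_a)]=a$. Write $e=\sigma\epsilon/\sigma_a$ and $e_i=\sigma\epsilon_i/\sigma_a$. In this section $\kappa=\mathbb E[\psi'(e)]$.

**Assumption 4.1.** There is a finite set $\Theta$ such that $\psi''$ exists and is uniformly continuous on each component of $\mathbb R\setminus\Theta$. Moreover, $0\le\psi'\le1$, $\sup_{x\notin\Theta}x^2\psi''(x)<\infty$, $\mathbb P[e\in\Theta]=0$ and $\kappa>0$.

For $\alpha,\delta\in(0,1)$, define

$$I_i=\Big\{x:|x-e_i|\le\frac{\alpha+\delta|e_i|}{1-\delta}\Big\},\qquad J=\{i:I_i\cap\Theta\ne\emptyset\},\qquad w_i=\psi'(e_i)1_{i\notin J}.$$

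The interval $I_i$ contains $(e_i-z)/t$ whenever $|z|\le\alpha$ and $|t-1|\le\delta$. Let $\bar w$ and $\mathcal I$ be as in Section 3.3, with these new weights.

Fix $D>0$ and put $g(x)=x^2\psi'(x)$. Let $\mathcal E$ be the event that $\mathcal I$ holds, that $|J|\le\gamma n$, and that

$$\Big\|\frac2n\sum_i\psi(e_i)X_i\Big\|_\infty\le\lambda_0\sigma_a,\quad
\Big|\frac2n\sum_i(a-\chi_0(e_i))\Big|\le\lambda_1\sigma_a,\quad
\Big\|\frac1n\sum_iw_ie_iX_i\Big\|_\infty\le\lambda_2\sigma_a,\tag{4.1}$$

$$\frac1n\sum_i\ \inf_{|z|\le\alpha,\ |t-1|\le\delta}g\Big(\frac{e_i-z}t\Big)\ge D.\tag{4.2}$$

In the notation of [4], the first five requirements are exactly $\mathcal I_{\alpha,\delta}$, $\mathcal G_{a;3}$, $\mathcal J_{a;0}$, $\mathcal J_{a;1}$ and $\mathcal J_{a;2}$. The last follows from $\mathcal G_{a;1}$, with the constant $D$ used there (Appendix B.5). Hence $\mathcal E$ contains the event of [4, Theorem 4.1].

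Appendix B.1 specifies constants $C,\eta>0$ depending only on $\psi$, $\Theta$, $D$ and the law of $e$. With $R=2\lambda_*s/\kappa$, our conditions on the parameters are

$$\begin{gathered}KR\le\alpha\le\eta,\qquad5CR\le\delta\le\eta,\qquad\gamma\le\eta,\\
2\lambda_0\sigma_a+2\lambda_1\sigma_a+2\lambda_2^2\sigma_a^2\le(1-12\tilde\lambda s)\lambda_* .\end{gathered}\tag{4.3}$$

### 4.2. Basic bounds

Dividing $Y$, $\beta$ and all scales by $\sigma_a$ leaves $\lambda_*$ and the $e_i$ unchanged, and replaces $\lambda_k$ by $\lambda_k\sigma_a$ for $k=0,1,2$. We may therefore take $\sigma_a=1$ in this subsection and in Appendix B. The loss at $\beta=\beta^0+u$ and its profile are

$$F(u,t)=\frac{2t}n\sum_i\Big(\rho\Big(\frac{e_i-z_i}t\Big)+a\Big),\qquad L(u)=\inf_{t>0}F(u,t).$$

The function $F$ is jointly convex, because the perspective $t\rho(x/t)$ of a convex function is convex. It is nonnegative, because $\rho\ge\rho(0)$ and $a=\mathbb E[\chi_0(e)]\ge-\rho(0)$. So $L$ is finite and convex.

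In both lemmas we suppose that Assumption 4.1, (4.3) and $\mathcal E$ hold.

**Lemma 4.1.** *If $\ell\le R$, then $F(u,\cdot)$ has a unique minimizer $t_u$, and*

$$|t_u-1|\le C\Big(\lambda_1+\lambda_2\ell+\frac1n\sum_{i\in J}|z_i|+q^2\Big)<\delta .$$

**Lemma 4.2.** *If $\ell\le R$, then $\dot L(u)\ge\frac32\kappa q^2-\frac12\lambda_*\ell$.*

### 4.3. Error bounds for the scaled convex loss Lasso

Lemma 4.2 supplies the hypothesis of Lemma 3.1, and the main result follows.

**Theorem 4.1.** *Under Assumption 4.1 and (4.3), on $\mathcal E$,*

$$\|\hat\beta-\beta^0\|_{\hat\Sigma}^2\le\frac{\lambda_*^2\sigma_a^2s}{\kappa^2},\qquad\|\hat\beta-\beta^0\|_1\le\frac43\frac{\lambda_*\sigma_as}\kappa .$$

*In particular,*

$$\frac\kappa{\sigma_a}\|\hat\beta-\beta^0\|_{\hat\Sigma}^2+\lambda_*\|\hat\beta-\beta^0\|_1\le\frac73\frac{\lambda_*^2\sigma_as}\kappa.\tag{4.4}$$

*Moreover, with $a_i=X_i(\beta^0-\hat\beta)$,*

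$$\frac{|\hat\sigma_a-\sigma_a|}{\sigma_a}\le C\Big(\lambda_1\sigma_a+\lambda_2\|\hat\beta-\beta^0\|_1+\frac1n\sum_{i\in J}\frac{|a_i|}{\sigma_a}+\frac1n\sum_{i=1}^n\frac{a_i^2}{\sigma_a^2}\Big).\tag{4.5}$$

To obtain Theorem 4.1 of [4], choose its constants as $c_0=1/12$, $c_2=\alpha_*^0=\delta_*^0=\eta$, $c_3=5C$ and $C_1=\dots=C_4=C$, with $c_1$ arbitrary. Its hypotheses then include $5KR\le\alpha\le\eta$, $25CKR\le\delta\le\eta$, $\gamma\le\eta$ and the second line of (4.3), so they imply (4.3). Its conclusions are (4.5) and a weaker form of (4.4), with $4$ in place of $7/3$ and with a nonnegative remainder subtracted from $\kappa$ on the left.

## 5. Discussion

Once the scale is minimized out, the two theorems of [4] follow from the same lemma. Like the originals, our theorems are deterministic statements on specified events. These events contain those of [4], so every lower bound on the probability of the latter carries over.

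Two requirements of [4, Theorem 4.1] turn out to be unnecessary. One is the event $\mathcal G_{a;2}$, which controls the scale estimate at the true coefficients. The other is the hypothesis $\lambda_1\sigma_a\le c_1\|\hat\beta-\beta^0\|_1/\sigma_a$, which involves the error being bounded. It serves there to absorb a term of order $\lambda_1^2$ in the joint expansion. No such term occurs in the slope of the profile loss.

## Appendix A: Proofs for Section 3

### A.1. Proof of Lemma 3.1

Put $u=\hat u$ if $\|\hat u\|_1\le R$, and $u=R\hat u/\|\hat u\|_1$ otherwise. By convexity, the penalized criterion is nonincreasing along the segment from $0$ to $\hat u$. Hence, for $0\le\xi<1$,

$$L(u)-L(\xi u)\le\mu\big(\|b+\xi u\|_1-\|b+u\|_1\big)\le(1-\xi)\mu\big(\|u_{S_0}\|_1-\|u_{S_0^c}\|_1\big).$$

Thus $\dot L(u)\le\mu(2\|u_{S_0}\|_1-\ell)$, and (3.1) gives

$$3\kappa q^2\,1_{u\in\mathcal C}+\mu\ell\le4\mu\|u_{S_0}\|_1 .$$

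This shows that $u\in\mathcal C$, so the indicator equals one and $\|u_{S_0}\|_1\le\sqrt s\,q$. Since $\ell\ge\|u_{S_0}\|_1$, we get $\kappa q^2\le\mu\sqrt s\,q$, that is, $q\le\mu\sqrt s/\kappa$. We also get

$$\mu\ell\le4\mu\sqrt s\,q-3\kappa q^2\le\frac{4\mu^2s}{3\kappa}.$$

In particular $\ell<R$, which forces $u=\hat u$. ∎

### A.2. Proof of Theorem 3.1

We have $\bar w\ge\kappa-2\mathbb P[\operatorname{dist}(\epsilon,\Theta)\le\alpha]$. By Assumption 3.1 we can therefore choose $\alpha^0$ so that $\bar w\ge0.9\kappa$ for $\alpha\le\alpha^0$, and so that $\psi'$ varies by at most $0.05\kappa$ on every interval of length at most $\alpha^0$ avoiding $\Theta$.

The vector $\hat u=(\hat\beta-\beta^0)/\sigma$ minimizes the criterion of Lemma 3.1 with

$$L(u)=\frac2n\sum_i\rho(\epsilon_i-z_i),\qquad\mu=\lambda\sigma,\qquad b=\beta^0/\sigma .$$

Let $\ell\le R$, so that $|z_i|\le\alpha$, and put $m_i=\int_0^1\psi'(\epsilon_i-\xi z_i)\,d\xi\ge0$. On $\mathcal J_0$,

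$$\dot L(u)=-\frac2n\sum_i\psi(\epsilon_i-z_i)z_i=\frac2n\sum_im_iz_i^2-\frac2n\sum_i\psi(\epsilon_i)z_i\ge\frac2n\sum_im_iz_i^2-\frac\mu2\ell .$$

This proves (3.1) for $u\notin\mathcal C$.

For every $i$ we have $m_i\ge w_i-0.05\kappa$. This holds by the choice of $\alpha^0$ if $\operatorname{dist}(\epsilon_i,\Theta)>\alpha$, and because $w_i\le0$ otherwise. If $u\in\mathcal C$, then $\tilde\lambda\ell^2\le16\tilde\lambda sq^2\le0.1q^2$, and (3.2) yields

$$\frac1n\sum_im_iz_i^2\ge(0.81-0.05)\kappa q^2\ge\tfrac34\kappa q^2 .$$

So (3.1) holds, and Lemma 3.1 gives the theorem. ∎

## Appendix B: Proofs for Section 4

### B.1. Choice of the constants

Let $\alpha,\delta\le\eta\le1/4$. For $x\in I_i$,

$$|x-e_i|\le\tfrac43\eta(1+|e_i|),\qquad\text{and hence}\qquad1+|e_i|\le\tfrac32(1+|x|).\tag{B.1}$$

The function $(1+|x|)^2|\psi''(x)|$ is bounded off $\Theta$. On bounded sets this follows from uniform continuity, and at infinity from Assumption 4.1 and the oddness of $\psi''$. Consequently there is $M\ge1$, depending only on $\psi$ and $\Theta$, such that for $x\in I_i$,

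$$(1+|e_i|)\,|\psi'(x)-w_i|\le\begin{cases}M\,\dfrac{|x-e_i|}{1+|e_i|},&i\notin J,\\[2mm]M,&i\in J.\end{cases}\tag{B.2}$$

The first case is the mean value theorem combined with (B.1). In the second, $I_i$ contains a point of $\Theta$, so $|e_i|$ is bounded by (B.1).

Put $C=2(1+M)/D$. Choose $\eta\le1/4$ so small that

$$(1+4C)M\sqrt\eta\le\frac\kappa{32},\qquad\mathbb P\big[\operatorname{dist}(e,\Theta)\le\tfrac43\eta(1+|e|)\big]\le\frac\kappa{32}.\tag{B.3}$$

This is possible because $\mathbb P[e\in\Theta]=0$, and it ensures that $\frac{31}{32}\kappa\le\bar w\le\kappa$.

Finally, let $\ell\le R$. From (4.3), $\kappa\le1\le s$ and the Cauchy–Schwarz inequality, we have on $\mathcal E$

$$q\le\ell\le R\le\eta,\qquad\lambda_1+\lambda_2^2\le\lambda_*\le R,\qquad\frac1n\sum_{i\in J}|z_i|\le\sqrt\eta\,q.\tag{B.4}$$

### B.2. Proof of Lemma 4.1

The function

$$H(t)=\partial_tF(u,t)=\frac2n\sum_i\Big(a-\chi_0\Big(\frac{e_i-z_i}t\Big)\Big)$$

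is continuous and nondecreasing on $(0,\infty)$. Since $\chi_0'(x)=x\psi'(x)$ off $\Theta$ and $|z_i|\le KR\le\alpha$, (4.2) gives

$$H'(t)=\frac2{nt}\sum_ig\Big(\frac{e_i-z_i}t\Big)\ge D$$

for all but finitely many $t\in[1-\delta,1+\delta]$. At $t=1$,

$$H(1)=\frac2n\sum_i(a-\chi_0(e_i))+\frac2n\sum_iw_ie_iz_i+\frac2n\sum_i\int_{e_i-z_i}^{e_i}\big(x\psi'(x)-e_iw_i\big)\,dx .$$

By (B.2), the absolute value of the integrand is at most

$$|x-e_i|+|e_i|\,|\psi'(x)-w_i|\le(1+M)|z_i|+M1_{i\in J}.$$

With (4.1) and (B.4), this gives

$$\frac{|H(1)|}D\le C\Big(\lambda_1+\lambda_2\ell+\frac1n\sum_{i\in J}|z_i|+q^2\Big)\le4CR<\delta .$$

Hence $H$ has exactly one zero $t_u$, and $|t_u-1|\le|H(1)|/D$. ∎

### B.3. Proof of Lemma 4.2

Write $t=t_u$, $\tau=t-1$ and $r_i=(e_i-z_i)/t$. Then $r_i\in I_i$ by Lemma 4.1, and $e_i-r_i=(z_i+\tau e_i)/t$. Put $m_i=\int_0^1\psi'(e_i+\xi(r_i-e_i))\,d\xi\ge0$.

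Since $L(u)=F(u,t)$ and $L(\xi u)\le F(\xi u,t)$, the slope of $L$ at $u$ is at least that of $F(\cdot,t)$. Using (4.1), we obtain

$$\dot L(u)\ge-\frac2n\sum_i\psi(r_i)z_i\ge-\lambda_0\ell+\frac2t\Big(\frac1n\sum_im_iz_i^2+\tau A\Big),\qquad A=\frac1n\sum_im_ie_iz_i.\tag{B.5}$$

By (B.1) and (B.2), $(1+|e_i|)|m_i-w_i|$ is at most $M\sqrt\eta$ for $i\notin J$ and at most $M$ for $i\in J$. As $w_i=0$ on $J$, we have $m_i\ge w_i-M\sqrt\eta$ for all $i$. So (3.2) and $\kappa\ell\le2\lambda_*s$ give

$$\frac1n\sum_im_iz_i^2\ge\big(\tfrac{31}{32}\kappa-M\sqrt\eta\big)q^2-2\tilde\lambda s\lambda_*\ell.\tag{B.6}$$

For the cross term, let $N=\lambda_2\ell+2\sqrt\eta\,q$. The same bounds on $m_i-w_i$, with (4.1) and (B.4), give $|A|\le MN$. Lemma 4.1 and (B.4) give $|\tau|\le C(\lambda_1+N)$. By (B.4) again,

$$N\le3\sqrt\eta\,\ell,\qquad N^2\le2\lambda_2^2\ell^2+8\eta q^2\le4\sqrt\eta\,(\lambda_2^2\ell+q^2).$$

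Therefore

$$|\tau A|\le4CM\sqrt\eta\,\big(q^2+(\lambda_1+\lambda_2^2)\ell\big).\tag{B.7}$$

By (B.3), (B.6) and (B.7), the bracket in (B.5) is at least

$$\tfrac{15}{16}\kappa q^2-\big(\tfrac1{32}(\lambda_1+\lambda_2^2)+2\tilde\lambda s\lambda_*\big)\ell .$$

Since $8/5\le2/t\le3$, we conclude from (4.3) that

$$\dot L(u)\ge\tfrac32\kappa q^2-\big(\lambda_0+\lambda_1+\lambda_2^2+6\tilde\lambda s\lambda_*\big)\ell\ge\tfrac32\kappa q^2-\tfrac12\lambda_*\ell .\qquad∎$$

### B.4. Proof of Theorem 4.1

The vector $\hat u=\hat\beta-\beta^0$ minimizes $L(u)+\lambda_*\|\beta^0+u\|_1$. Lemmas 4.2 and 3.1, with $\mu=\lambda_*$, give the two bounds on $\hat u$ and hence (4.4). In particular $\|\hat u\|_1\le R$. As $\hat\sigma_a$ minimizes $F(\hat u,\cdot)$, Lemma 4.1 gives (4.5). ∎

### B.5. Comparison with the original event

It remains to check that the event $\mathcal G_{a;1}$ of [4, Appendix B.2] implies (4.2). That event is defined from an interval $[b_1,b_2]$ and a number $c\in(0,1]$ such that $\psi'(x/t)\ge c$ for $x\in[b_1,b_2]$ and $|t-1|\le\delta$. With $G=\{i:b_1+\frac\alpha{1-\delta}\le e_i\le b_2-\frac\alpha{1-\delta}\}$, it reads

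$$\frac c{(1+\delta)^2}\,\frac1n\sum_{i\in G}e_i^2-2\alpha(|b_1|+|b_2|)\frac{(1+\delta)^2}{(1-\delta)^2}\ge D .$$

If $i\in G$, $|z|\le\alpha$ and $|t-1|\le\delta$, then $e_i-z\in[b_1,b_2]$, and so

$$g\Big(\frac{e_i-z}t\Big)\ge\frac{c\,(e_i-z)^2}{(1+\delta)^2}\ge\frac{c\,e_i^2}{(1+\delta)^2}-2\alpha(|b_1|+|b_2|).$$

Summing over $G$, and using $g\ge0$ for the other indices, gives (4.2). ∎

## References

[1] Belloni, A., Chernozhukov, V. and Wang, L. (2011). Square-root lasso: pivotal recovery of sparse signals via conic programming. *Biometrika* **98** 791–806.

[2] Bühlmann, P. and van de Geer, S. (2011). *Statistics for High-Dimensional Data.* Heidelberg: Springer.

[3] Fan, J., Liu, H., Sun, Q. and Zhang, T. (2018). I-LAMM for sparse learning: simultaneous control of algorithmic complexity and statistical error. *Ann. Statist.* **46** 814–841.

[4] Hannay, M. and Deléamont, P.-Y. (2017). Error bounds for the convex loss Lasso in linear models. *Electron. J. Stat.* **11** 2832–2875.

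[5] Huang, J. and Zhang, C.-H. (2012). Estimation and selection via absolute penalized convex minimization and its multistage adaptive applications. *J. Mach. Learn. Res.* **13** 1839–1864.

[6] Huber, P. J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.* **35** 73–101.

[7] Huber, P. J. and Ronchetti, E. M. (2009). *Robust Statistics*, 2nd ed. Wiley.

[8] Loh, P.-L. (2021). Scale calibration for high-dimensional robust regression. *Electron. J. Stat.* **15** 5933–5994.

[9] Sun, Q., Zhou, W.-X. and Fan, J. (2020). Adaptive Huber regression. *J. Amer. Statist. Assoc.* **115** 254–265.

[10] Sun, T. and Zhang, C.-H. (2012). Scaled sparse linear regression. *Biometrika* **99** 879–898.

[11] Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. *J. Roy. Statist. Soc. Ser. B* **58** 267–288.

[12] van de Geer, S. (2008). High-dimensional generalized linear models and the lasso. *Ann. Statist.* **36** 614–645.

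[13] van de Geer, S., Sardy, S. and van Cutsem, M. (2025). A pivotal transform for the high-dimensional location-scale model. arXiv:2512.18705.
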